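# Transience Bounds for Hierarchical Timed Petri Nets: a Comparison Principle Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allamigeon, Boyet and Gaubert studied the recovery of an emergency call center from a surge of calls, using a continuous timed Petri net governed by the dynamic programming equation of a semi-Markov decision process. They considered non-Zeno systems in which every task is linked to the input and the capacity strictly exceeds the arrival rate. They proved that such a system converges to a stationary regime and, when it is hierarchical, they bounded the time needed to absorb a bulk of calls. We give short self-contained proofs of both theorems, under the same assumptions, with real and possibly zero delays. Both proofs rest on an elementary comparison principle. For the same hierarchical systems, this principle also shows that the depth-dependent constant multiplying the bulk size in their global bound can be replaced by 1.

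**Keywords:** Timed Petri nets, Semi-Markov decision processes, Stochastic shortest path, Transience bound, Comparison principle

## 1 Introduction

*Context.* After a major accident, an emergency call center receives far more calls than usual, and its managers need to know how long the backlog will last. Such centers can be described by continuous timed Petri nets. If the net has no priorities and has a positive stoichiometric invariant, its normalized counters obey the dynamic programming equation of a semi-Markov decision process [ABG21, Th. 6.3].

Allamigeon, Boyet and Gaubert [ABG22] derived two theorems from this description. Both assume that the dynamics is non-Zeno, that every task is linked to the input, and that the capacity strictly exceeds the arrival rate. Their main result (Th. 4) states that every trajectory converges to a stationary regime driven by the input. Their explicit estimate (Th. 7) bounds, for hierarchical systems, the time needed to absorb a bulk of $M$ calls.

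*Contribution.* We reprove both results, with the same hypotheses and conclusions, as Theorems 1 and 2. The arguments are as follows.

- One classical lemma on stochastic shortest paths yields the stationary regime. Applied at a fixed instant, it also yields the existence and comparison of trajectories, instantaneous transitions included.
- The upper and lower limits of a trajectory are a subsolution and a supersolution of the stationary equation, so they coincide. This is the convergence theorem.
- If a part of the system runs on its own for a time $L$ and gains at most $M$, then its growth rate is at most $M/L$. This is the transience bound.

The proofs in [ABG22] use non-linear Perron–Frobenius theory to construct the evolution semigroup, the continuity of this semigroup for pointwise convergence, affine stationary regimes in the sense of Kohlberg [Koh80], the policy formula for their growth rates, and a lemma ordering the catch-up times within a class. None of these is needed here. We take for granted only basic facts on finite Markov chains.

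We add two complements, on which the main proofs do not depend. For hierarchical systems, Theorem 3 finds the optimal multiplicative constant in the global bound, a question raised at the end of [ABG22]. Theorem 4 characterizes finite time convergence without assuming a hierarchy, and corrects [ABG22, Th. 6] in the presence of instantaneous circuits.

*Related work.* Transience bounds are classical for timed event graphs and deterministic dynamic programming; see [BCOQ92, HA99]. In the stochastic setting, the closest work is [ABG22]. From it we take the model, the statements of Theorems 1 and 2 and of Lemma 3, and the opening of the proof of Theorem 2: the trajectory is monotone, and during a prolonged delay it follows a restricted dynamics. Our comparisons and numbering refer to the arXiv version. We know of no other proof of these theorems, but we have not been able to consult the thesis [Boy22].

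Our tools have well-known origins. Lemma 1 and its proof are essentially those of Bertsekas and Tsitsiklis [BT91]; see also [Ber16, Prop. 3.1]. Comparing upper and lower limits is the method of half-relaxed limits of Barles and Perthame [BP87, BS91]. Bounding a growth rate by iterating an inequality $f(x)\le x+M$ is the easy half of the Collatz–Wielandt property [GG04]. The link between acyclic optimal policies and finite termination of value iteration appears in [Ber12, §3.4.1]. Our contribution is to see that these elementary tools suffice for the present problem.

The body of the paper gives the statements and ideas. Appendix A contains the complete proofs of Theorems 1 and 2, and Appendix B those of the complements.

## 2 The semi-Markov dynamics of continuous timed Petri nets

### 2.1 The model

A *semi-Markov decision process* (SMDP) has a finite state set $S$ and, at each state $i$, a finite nonempty set $A_i$ of actions. An action $a$ has a cost $c^a\in\mathbb R$, a sojourn time $t^a\ge0$, and a probability vector $p^a$ on $S$, with support $\operatorname{supp}(a)$. For $x\in\mathbb R^S$ we write $p^ax=\sum_jp^a_jx(j)$. Inequalities between vectors, and additions of scalars to vectors, are entrywise.

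A *policy* $\sigma$ selects one action at each state. It defines a stochastic matrix $P^\sigma$ and vectors $c^\sigma,t^\sigma$. If $F$ is a final class of $P^\sigma$, then $\mu_F^\sigma$ denotes the invariant probability measure supported by $F$.

**Assumption A** (non-Zeno). *Every final class of every policy $\sigma$ contains a state $i$ with $t^{\sigma(i)}>0$.*

Let $t_{\min}$ and $t_{\max}$ be the least and greatest positive sojourn times. Writing $v(t)=(v(i,t))_{i\in S}$, we study the equation

$$v(i,t)=\min_{a\in A_i}\big\{c^a+p^a\,v(t-t^a)\big\},\qquad i\in S. \tag{DP}$$

A *trajectory* is a function $v:[-t_{\max},\infty)\to\mathbb R^S$ that satisfies (DP) for $t\ge0$ and is bounded on $[-t_{\max},0)$. Its restriction to the latter interval is its *initial condition*. *Subsolutions* and *supersolutions* are defined by replacing $=$ in (DP) by $\le$ and $\ge$, respectively. The equation is invariant under shifts of time and under addition of a scalar.

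### 2.2 Stochastic shortest path configurations

An SMDP is in *stochastic shortest path (SSP) configuration* if it has a sink $0$ whose actions all have zero cost and return to $0$.

A net fed at rate $\lambda$ has an input state with $v(0,t)=\lambda t$. Subtracting $\lambda t$ from $v$, and $\lambda t^a$ from each $c^a$, puts it in SSP configuration. We always work with these reduced costs.

A policy is *proper* if $\{0\}$ is its only final class. A state has *access* to another if some sequence of moves of positive probability leads from the first to the second.

**Assumption B** (congestion-free regime). *The SMDP is in SSP configuration, every state has access to $0$, and $\langle\mu_F^\sigma,c^\sigma\rangle>0$ for every policy $\sigma$ and every final class $F\ne\{0\}$ of $\sigma$.*

Under Assumption A, the last condition says that the margin between capacity and demand,

$$\underline\chi:=\min_{\sigma}\ \min_{F\neq\{0\}}\ \frac{\langle\mu_F^\sigma,c^\sigma\rangle}{\langle\mu_F^\sigma,t^\sigma\rangle}\qquad(\min\emptyset=+\infty),$$

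is positive. This is how it is stated in [ABG22].

**Example.** The call center of [ABG22] has $N_A$ assistants and $N_P$ physicians. A fraction $\pi$ of the calls requires a physician, and the stages of treatment last $t_1,t_2,t_3$. With $\wedge$ denoting the minimum, the normalized counters before reduction satisfy $v(0,t)=\lambda t$ and

$$\begin{aligned}
v(1,t)&=v(0,t)\wedge\big(N_A+(1-\pi)v(2,t)+\pi v(4,t)\big), & v(2,t)&=v(1,t-t_1),\\
v(3,t)&=v(1,t-t_1)\wedge\big(N_P/\pi+v(5,t)\big), & v(4,t)&=v(3,t-t_2),\\
v(5,t)&=v(4,t-t_3).
\end{aligned}$$

Here $\underline\chi=(\lambda_A\wedge\lambda_P)-\lambda$, where $\lambda_A=N_A/(t_1+\pi t_2)$ and $\lambda_P=N_P/(\pi(t_2+t_3))$.

### 2.3 Comparison principles

Set $T_\sigma x=c^\sigma+P^\sigma x$ and $Tx=\min_\sigma T_\sigma x$. For each $x$, one policy attains this minimum in all entries. The first lemma does not involve sojourn times.

**Lemma 1** (after [BT91]). *Suppose Assumption B holds, and let $x,y\in\mathbb R^S$ vanish at $0$.*

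1. *If $T_\sigma y\le y$, then $\sigma$ is proper.*
2. *If $x\le Tx$ and $Ty\le y$, then $x\le y$.*
3. *$T$ has a unique fixed point $u^*$ vanishing at $0$.*

Once the past is fixed, (DP) at a single instant is itself an SSP problem, in which the play stops at the first action that takes time. Lemma 1 therefore gives the following.

**Lemma 2.** *Consider any SMDP satisfying Assumption A.*

1. *Every initial condition extends to a unique trajectory.*
2. *Let $J$ be an interval with least element $\alpha$. Let $x$ be a subsolution and $y$ a supersolution of (DP) on $J$. If $x\le y$ on $[\alpha-t_{\max},\alpha)$, then $x\le y$ on $J$.*

We refer to the second statement as *comparison*.

## 3 Convergence to the congestion-free regime

**Theorem 1** ([ABG22, Th. 4]). *Suppose Assumptions A and B hold. Every trajectory whose initial condition vanishes at state $0$ satisfies $\lim_{t\to\infty}v(t)=u^*$.*

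Equivalently, $v(t+s)\to u^*$ for every $s\in[-t_{\max},0)$, which is the semigroup formulation of [ABG22]. Before reduction, the counters are $\lambda t+u^*+o(1)$.

The proof observes that delays have no effect on $\limsup v(t)$ and $\liminf v(t)$, so Lemma 1 applies directly to these two vectors.

Now let a bulk of $M\ge0$ calls reach a system in its stationary regime. Relative to the new input, all other counters lag by $M$. Following [ABG22, Th. 5], we consider the *bulk trajectory* $v$, whose initial condition is the constant $u^*-M\mathbf 1_{S\setminus\{0\}}$. Its *catch-up times* (denoted by $\theta_i'$ there) are

$$\theta_i:=\inf\{t\ge0\mid v(i,t)=u^*(i)\},\qquad \theta^*:=\max_{i\in S}\theta_i .$$

## 4 Finite time convergence

### 4.1 The transience bound for hierarchical configurations

The next two assumptions are the hierarchical assumptions of [ABG22].

**Assumption C.** *There is a partial order on $S$, and there are partitions $A_i=A_i^-\uplus A_i^+$, with the following properties. The actions of $A_i^-$ (descending) lead only to states $j<i$. The actions of $A_i^+$ (ascending) lead only to states $j\ge i$. Moreover, $A_i^-\neq\emptyset$ for $i\ne0$.*

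**Assumption D.** *A policy that uses an ascending action at some state $i\neq0$ is not proper.*

A *descending path* is a sequence of moves of positive probability made with descending actions. By Assumption C, every descending path can be continued until it reaches $0$.

Let $i\ne0$ with $A_i^+\ne\emptyset$. Delete the actions of $A_i^-$, and let $\mathcal C(i)$ consist of $i$ and the states still accessible from $i$. These states, with their remaining actions, form an SMDP $\mathcal P^{(i)}$, which inherits Assumption A. Its *growth rate* is

$$\chi^{(i)}:=\limsup_{t\to\infty}\ \max_{j\in\mathcal C(i)}\frac{y(j,t)}{t},$$

where $y$ is a trajectory of $\mathcal P^{(i)}$. By comparison, any two trajectories stay at bounded distance, so the choice of $y$ is irrelevant.

**Lemma 3.** *Suppose Assumptions A–D hold, and let $i\ne0$ with $A_i^+\neq\emptyset$.*

1. *We have $0\notin\mathcal C(i)$, and every descending path from a state of $\mathcal C(i)$ to $0$ visits $i$.*
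2. *We have $\chi^{(i)}\ge\underline\chi>0$.*

The first statement shows that $\mathcal C(i)$ is the strongly connected component of $i$ after the deletion, so $\mathcal P^{(i)}$ is the restricted process of [ABG22]. There, $\chi^{(i)}$ is defined as the common value of the limits of $y(j,t)/t$. It is thus the same number as ours, although our proof does not need these limits to exist.

**Theorem 2** ([ABG22, Th. 7]). *Suppose Assumptions A–D hold. Then $\theta_0=0$ and, for every $i\neq0$,*

$$\theta_i\le\Theta_i+\begin{cases}M/\chi^{(i)}&\text{if }A_i^+\ne\emptyset,\\ 0&\text{otherwise,}\end{cases}
\qquad\text{where}\quad \Theta_i:=\max_{a\in A_i^-}\Big\{t^a+\max_{j\in\operatorname{supp}(a)}\theta_j\Big\}.$$

*In particular, all catch-up times are finite.*

Between the times $\Theta_i$ and $\theta_i$, the states of $\mathcal C(i)$ follow the dynamics of $\mathcal P^{(i)}$ and remain in the strip between $u^*-M$ and $u^*$. If this lasts for a time $L$, then by comparison a trajectory of $\mathcal P^{(i)}$ started at $u^*$ gains at most $M$ in *every* period of length $L$. Hence $\chi^{(i)}L\le M$.

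Let $d$ be the largest number of moves in a descending path. Let $d^+$ be the largest number of states $i\ne0$ with $A_i^+\neq\emptyset$ on such a path. Induction along the order gives the global bound of [ABG22, Cor. 2]:

$$\theta^*\le d\,t_{\max}+d^+M/\underline\chi. \tag{1}$$

**Example.** In the call center, the order is $0<1<2$ and $1<3<4<5$. The ascending actions at states $1$ and $3$ are the second terms of the two minima. With the growth rates computed in [ABG22], Theorem 2 gives

$$\theta^*\le t_1+t_2+t_3+\frac{M}{(\lambda_A\wedge\lambda_P)-\lambda}+\frac{M}{\lambda_P-\lambda}.$$

### 4.2 Two complements

The bound (1) lets the layers of the hierarchy absorb the bulk one after another. In fact they work simultaneously. Let $D_i$ be the largest total sojourn time of a descending path from $i$ to $0$, so that $D_0=0$ and $D_i\le d\,t_{\max}$.

**Theorem 3.** *Suppose Assumptions A–D hold. Then*

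$$\theta_i\le D_i+M/\underline\chi\qquad\text{for all } i\in S.$$

*If some state other than $0$ has an ascending action, then $\theta^*\ge M/\underline\chi-K$ for a constant $K$ independent of $M$.*

Thus $d^+$ can be replaced by $1$ in (1), and by nothing smaller when $d^+\ge1$. In the example, the term $M/(\lambda_P-\lambda)$ can be dropped.

We finally leave the hierarchical setting. An action $a\in A_i$ is *optimal* if $c^a+p^au^*=u^*(i)$. Let $\mathcal G^*$ be the multigraph on $S\setminus\{0\}$ with an arc $i\to j$ of duration $t^a$ for each optimal $a\in A_i$ such that $p^a_j>0$.

**Theorem 4.** *Suppose Assumptions A and B hold. The following are equivalent:*

1. *every trajectory whose initial condition vanishes at state $0$ equals $u^*$ for all large $t$;*
2. *every circuit of $\mathcal G^*$ has total duration zero.*

If $\mathcal G^*$ has no circuit of duration zero, the second condition says that $\mathcal G^*$ is acyclic, which is the criterion of [ABG22, Th. 6]. In general, acyclicity is not necessary. Take $S=\{0,1\}$, with a single action at state $1$, of zero cost and zero sojourn time, and with $p_0=p_1=1/2$. Assumptions A and B hold and $\mathcal G^*$ has a loop, yet $v(1,t)=0=u^*(1)$ for all $t\ge0$.

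## Concluding remarks

Under the assumptions of [ABG22], convergence and the transience bound both follow from comparison. For hierarchical systems with an ascending action outside the sink, the absorption time is $M/\underline\chi+O(1)$ as $M\to\infty$; we have not optimized the additive term. The method does not cover the critical case $\underline\chi=0$, nor nets with priorities, whose dynamics is not monotone [ACG24].

## Appendix A. Proofs of the main results

### A.1 Comparison principles

*Proof of Lemma 1.* If $\sigma$ is proper, the powers of $P^\sigma$ restricted to $S\setminus\{0\}$ tend to zero. So, on vectors vanishing at $0$, the order-preserving map $T_\sigma$ has a unique fixed point $u^\sigma$, and its iterates converge to $u^\sigma$.

(1) Multiplying $c^\sigma+P^\sigma y\le y$ by $\mu_F^\sigma$ gives $\langle\mu_F^\sigma,c^\sigma\rangle\le0$ for every final class $F$. Hence $F=\{0\}$.

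(2) Choose $\sigma$ with $T_\sigma y=Ty$. It is proper by (1). Iterating $x\le T_\sigma x$ and $T_\sigma y\le y$ gives $x\le u^\sigma\le y$.

(3) A proper policy exists: at each state $j\ne0$, choose an action that makes the first move of a shortest path from $j$ to $0$. Among proper policies, let $\sigma$ minimize $\sum_iu^\sigma(i)$. Choose $\tau$ with $T_\tau u^\sigma=Tu^\sigma$. Since $Tu^\sigma\le T_\sigma u^\sigma=u^\sigma$, the policy $\tau$ is proper by (1), and iterating $T_\tau$ gives $u^\tau\le Tu^\sigma\le u^\sigma$. Minimality forces equality, so $Tu^\sigma=u^\sigma$. Uniqueness follows from (2). ∎

*Proof of Lemma 2.* We proceed by induction over consecutive time windows of length $t_{\min}$. It suffices to treat one instant $t$, all instants up to $t-t_{\min}$ being settled.

Given the values of $y$ at those instants, build an SSP configuration on $S\cup\{\bot\}$ with a new sink $\bot$. Keep the actions with $t^a=0$. Replace each action with $t^a>0$ by a jump to $\bot$ of cost $c^a+p^ay(t-t^a)$. A final class other than $\{\bot\}$ would be a final class of the original process using only instantaneous actions, which Assumption A forbids. So all policies are proper, and Assumption B holds.

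Let $T'$ be the operator $T$ of this configuration, and extend vectors by $0$ at $\bot$. Equation (DP) for $y$ at time $t$ reads $y(t)=T'y(t)$. It has a unique solution by Lemma 1(3), which proves (1).

In the situation of (2), we have $T'y(t)\le y(t)$. We also have $x(t)\le T'x(t)$, because $x(t-t^a)\le y(t-t^a)$ whenever $t^a>0$. Lemma 1(2) gives $x(t)\le y(t)$. ∎

### A.2 Convergence

*Proof of Theorem 1.* The actions at state $0$ have zero cost and, by Assumption A, positive sojourn times. Hence $v(0,t)=0$ for all $t$.

The constant functions $u^*\pm\delta$ solve (DP), and for large $\delta$ they enclose the initial condition. By comparison, $v$ is bounded. The entrywise limits $\overline u=\limsup_{t\to\infty}v(t)$ and $\underline u=\liminf_{t\to\infty}v(t)$ are therefore finite, and they vanish at $0$.

Given $\varepsilon>0$, for large $t$ all the vectors $v(t-t^a)$ lie between $\underline u-\varepsilon$ and $\overline u+\varepsilon$. Then (DP) gives

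$$T\underline u-\varepsilon\le v(t)\le T\overline u+\varepsilon .$$

Hence $\overline u\le T\overline u$ and $T\underline u\le\underline u$. By Lemma 1(2), $\overline u\le u^*\le\underline u$. ∎

### A.3 The transience bound

*Proof of Lemma 3.* (1) Suppose $0\in\mathcal C(i)$, and take a path from $i$ to $0$ that repeats no state and uses no action of $A_i^-$. Consider a policy that plays the actions of this path along it, and descending actions at the other states $j\neq 0$. Under this policy every state has access to $0$, so it is proper. But it ascends at $i$, contradicting Assumption D. Thus $0\notin\mathcal C(i)$. A descending path from $\mathcal C(i)$ to $0$ that avoided $i$ would use no deleted action, and would put $0$ in $\mathcal C(i)$.

(2) Let $0<\chi<\underline\chi$. Assumption B still holds if the costs at the states $j\ne0$ are changed to $c^a-\chi t^a$. So Lemma 1(3) provides $h\in\mathbb R^S$ with

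$$h(j)\le c^a-\chi t^a+p^ah\qquad\text{for all } j\ne0,\ a\in A_j. \tag{2}$$

Since $0\notin\mathcal C(i)$, the function $t\mapsto h+\chi t$, restricted to $\mathcal C(i)$, is a subsolution for $\mathcal P^{(i)}$. By comparison, it lies below the trajectory with the same initial condition. Hence $\chi^{(i)}\ge\chi$, and we let $\chi\uparrow\underline\chi$. ∎

*Proof of Theorem 2.* Let $v$ be the bulk trajectory. As above, $v(0,\cdot)=0$, so $\theta_0=0$. Comparison with constant solutions gives

$$u^*-M\le v(t)\le u^*\qquad\text{for all }t. \tag{3}$$

Consequently, for $s\ge0$, the initial condition of the trajectory $v(\cdot+s)$ is at least that of $v$. By comparison, $v$ is nondecreasing. In particular, $v(j,t)=u^*(j)$ for all $t>\theta_j$.

Fix $i\ne0$. We may assume $\Theta_i<\theta_i$. For $\Theta_i<t<\theta_i$ and $a\in A_i^-$,

$$c^a+p^av(t-t^a)=c^a+p^au^*\ge u^*(i)>v(i,t).$$

So no descending action attains the minimum in (DP) at state $i$. It follows that $A_i^+\ne\emptyset$, and that the restriction of $v$ to $\mathcal C(i)$ solves the equation of $\mathcal P^{(i)}$ on $(\Theta_i,\theta_i)$. From now on, all vectors are restricted to $\mathcal C(i)$.

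Let $y$ be the trajectory of $\mathcal P^{(i)}$ with constant initial condition $u^*$. Take $\alpha$ and $L>0$ with $[\alpha,\alpha+L)\subset(\Theta_i,\theta_i)$. By (3), the inequality $y(t-\alpha)-M\le v(t)$ holds on $[\alpha-t_{\max},\alpha)$. By comparison, it holds on $[\alpha,\alpha+L)$ as well. Since $v\le u^*$, we obtain

$$y\le u^*+M\qquad\text{on }[-t_{\max},L).$$

Thus $y(t+L)\le y(t)+M$ for $t\in[-t_{\max},0)$ and, by comparison again, for all $t$. Iterating gives

$$y(t)\le u^*+M(1+t/L)\qquad\text{for } t\ge0.$$

Hence $\chi^{(i)}\le M/L$. As $\chi^{(i)}>0$ by Lemma 3, this reads $L\le M/\chi^{(i)}$. Letting $L\uparrow\theta_i-\Theta_i$ proves the bound. Finiteness follows by induction along the order. ∎

## Appendix B. Proofs of the complements

*Proof of Theorem 3.* **Upper bound.** Fix $0<\chi<\underline\chi$, take $h$ as in (2), and set $\rho(s)=\min\{0,\chi s-M\}$. We prove by induction along the order that the bulk trajectory satisfies

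$$v(i,t)\ge u^*(i)+\rho(t-D_i)\qquad\text{for all }t. \tag{4}$$

This gives $\theta_i\le D_i+M/\chi$, and the bound follows as $\chi\uparrow\underline\chi$.

Inequality (4) holds for $i=0$. It also holds for $t<D_i$, by (3). Let $i\neq0$, and assume (4) for the states below $i$. Since $\rho$ is nondecreasing and $t^a+D_j\le D_i$ for $a\in A_i^-$ and $j\in\operatorname{supp}(a)$, we get

$$c^a+p^av(t-t^a)\ge u^*(i)+\rho(t-D_i)\qquad\text{for } a\in A_i^-,\ t\ge0. \tag{5}$$

This proves (4) if $A_i^+=\emptyset$. Suppose now that $A_i^+\ne\emptyset$.

Choose $\sigma$ with $T_\sigma u^*=u^*$. It is proper by Lemma 1(1), hence descending outside $0$ by Assumption D. By (2), the vector $g=u^*-h$ satisfies $g(j)\ge p^{\sigma(j)}g$ for $j\ne0$. So from every state there is a descending path to $0$ along which $g$ does not increase. By Lemma 3(1), $g(j)\ge g(i)$ for all $j\in\mathcal C(i)$.

For $j\in\mathcal C(i)$, define

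$$x(j,t)=h(j)+g(i)-M+\chi\,(t-D_i).$$

Let $z=\max(v,x)$ on $\mathcal C(i)$ and $z=v$ elsewhere. For $t<D_i$ we have $x(j,t)\le u^*(j)-M$, so $z(t)=v(t)$.

We claim that $z$ is a subsolution of (DP) on $J=[D_i,D_i+M/\chi]$. Let $t\in J$ and $a\in A_j$. Since $v\le z$, we have $v(j,t)\le c^a+p^az(t-t^a)$. If $j\in\mathcal C(i)$, the same upper bound holds for $x(j,t)$:

- if $a\notin A_i^-$, it follows from (2), because $\operatorname{supp}(a)\subset\mathcal C(i)$ and $x\le z$ there;
- if $a\in A_i^-$, it follows from (5), because $j=i$ and $x(i,t)=u^*(i)+\rho(t-D_i)$ on $J$.

This proves the claim. By comparison, $z\le v$ on $J$, which gives (4) on $J$. For later times, (4) holds because $v$ is nondecreasing.

**Lower bound.** By Assumption D some policy is not proper, so $\underline\chi$ is attained by a policy $\sigma$ and a final class $F\not\ni0$. On $F$, the matrix $P^\sigma$ is irreducible and stochastic, and $\langle\mu_F^\sigma,c^\sigma-\underline\chi t^\sigma\rangle=0$. Hence the linear equation $f=c^\sigma-\underline\chi t^\sigma+P^\sigma f$ has a solution $f\in\mathbb R^F$. Adding a constant, we may assume $f\ge u^*+\underline\chi t_{\max}$ on $F$.

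Consider the SMDP on $F$ having only the actions of $\sigma$. For this process, $v$ is a subsolution, and $f+\underline\chi t-M$ is a solution lying above $v$ initially. By comparison, $v(j,t)\le f(j)+\underline\chi t-M$ for all $j\in F$ and all $t$. Therefore

$$\theta_j\ge\big(M+u^*(j)-f(j)\big)/\underline\chi,$$

and $f$ does not depend on $M$. ∎

*Proof of Theorem 4.* (1)⇒(2). Let $v$ be the bulk trajectory with $M=1$, and set $w=u^*-v$. By comparison, $w\ge0$. Along an arc $i\to j$ of $\mathcal G^*$ given by an action $a$, (DP) yields

$$w(i,t)\ge p^a_j\,w(j,t-t^a)\qquad\text{for } t\ge0.$$

Suppose $i$ lies on a circuit of positive duration. Starting from any $t\ge0$ and following this circuit repeatedly, we reach $[-t_{\max},0)$ after finitely many arcs. There $w=1$ outside the sink. So $w(i,t)>0$ for all $t\geq 0$, and (1) fails.

(2)⇒(1). Let $v$ be a trajectory as in (1), and set $w=u^*-v$. By Theorem 1, for large $t$ only optimal actions attain the minimum in (DP).

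We argue by induction on the strongly connected components $H$ of $\mathcal G^*$. Assume that $w$ eventually vanishes at all successors of $H$ outside $H$; it always vanishes at $0$. For large $t$, let $\sigma$ attain the minimum in (DP) at time $t$. Then $T_\sigma u^*=u^*$, so $\sigma$ is proper by Lemma 1(1). Every arc inside $H$ lies on a circuit, and so has duration zero. Thus

$$w(i,t)=\sum_{j\in H}p_j^{\sigma(i)}w(j,t)\qquad\text{for all } i\in H.$$

Since $\sigma$ is proper, the powers of $P^\sigma$ restricted to $H$ tend to zero. Hence $w(t)=0$ on $H$. ∎
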